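\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\supp}{\mathcal{R}}
\newcommand{\sm}{\mathcal{S}}
\newcommand{\dbo}{\mathcal{T}^\pi}
\newcommand{\mmd}{\mathrm{MMD}_\kappa}

\title{A Short Convergence Proof for Multivariate\\ Distributional TD-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In reinforcement learning with vector-valued rewards, joint return distributions can be estimated by temporal-difference (TD) learning over signed measures with a fixed finite support. Wiltzer, Farebrother, Gretton and Rowland proved that this algorithm converges almost surely, by reducing it to a general theorem on asynchronous stochastic approximation. This work gives a direct proof under the same hypotheses, whose only probabilistic input is the convergence of $L^2$-bounded martingales. We add to the error the sum of all future noise, evaluated at the fixed point. This yields a single quantity that eventually decreases along almost every sample path, and the inequality that makes it decrease also forces its limit to be zero. The argument does not need an affine projection, so it also shows that categorical TD-learning converges with ordinary probability measures.
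\end{abstract}

\section{Introduction}\label{s:intro}

Distributional reinforcement learning \cite{BDR23} estimates the whole law of an agent's discounted return. When rewards are vectors, this law records how several objectives vary together, and it determines the return distribution of every linear combination of them.

Wiltzer, Farebrother, Gretton and Rowland \cite{WFGR24} gave a tractable TD algorithm for this setting. It stores a mass-$1$ signed measure at each state and projects sampled Bellman backups in maximum mean discrepancy (MMD). Their main result \cite[Theorem 6]{WFGR24} is that the iterates converge with probability $1$. The proof transports the algorithm to Euclidean coordinates, bounds the growth of an iterate-dependent noise, and then applies a general stochastic approximation theorem \cite[Theorem 6.9]{BDR23}.

Much of the difficulty lies inside that last theorem. The classical route to such results has three stages: prove that an auxiliary noise recursion converges, prove that the iterates stay bounded, and shrink the bound by induction over a sequence of epochs \cite{Tsi94,BT96}. Other treatments use an auxiliary decision process \cite{WD92,RA21} or a smoothed norm \cite{CMSS20,LXZ26}. The recent analysis of \cite{KH26} gives sharp finite-time bounds for the signed algorithm, with constant step sizes and specific sampling models.

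Our contribution is a complete proof in which one inequality replaces the three stages. It combines two known devices: evaluating the noise at the fixed point \cite{SL99,Wai19}, and perturbing the iterate by the tail of the noise series \cite{KY03}. Together they produce a quantity that is monotone path by path, after which the argument takes a few lines. Beyond elementary Euclidean geometry, we use only Banach's fixed point theorem and the fact that a real martingale with uniformly bounded second moments converges almost surely \cite[Section 12.1]{Wil91}. Appendix \ref{app:related} gives a closer comparison with earlier proofs.

\section{Background}\label{s:background}

We work in the tabular setting of \cite{WFGR24}. There is a finite state space $\X$, a transition kernel $P^\pi$ induced by a policy $\pi$, a reward function $r:\X\to[0,R_{\max}]^d$, and a discount factor $\gamma\in[0,1)$. The return space $\Y$ is the cube $[0,(1-\gamma)^{-1}R_{\max}]^d$. Everything except the error bound \eqref{eq:bias} holds equally with $\Y=\R^d$.

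\textbf{Return distributions.} Define $b_x:\Y\to\Y$ by $b_x(y)=r(x)+\gamma y$, and write $(b_x)_\sharp$ for the pushforward of measures. The distributional Bellman operator is
\[
(\dbo\eta)(x)=\sum_{x'\in\X}P^\pi(x'\mid x)\,(b_x)_\sharp\eta(x').
\]
The laws $\eta^\pi(x)$ of the discounted returns satisfy $\dbo\eta^\pi=\eta^\pi$, by conditioning on the first transition.

\textbf{Kernels.} A \emph{semimetric} is a symmetric function $\rho:\Y\times\Y\to\R_+$ that vanishes exactly on the diagonal. Given $y_0\in\Y$, it induces the kernel \cite{SSGF13}
\[
\kappa(y,y')=\tfrac12\big(\rho(y,y_0)+\rho(y',y_0)-\rho(y,y')\big),
\]
and $\mmd^2(p,q)=\iint\kappa\,\mathrm{d}(p-q)\,\mathrm{d}(p-q)$. The following are the conditions under which \cite[Lemma 5]{WFGR24} defines the limit of the algorithm.

\begin{assumption}\label{ass:kernel}
The semimetric $\rho$ has strong negative type: $\iint\rho\,\mathrm{d}(p-q)\,\mathrm{d}(p-q)<0$ for distinct probability measures $p,q$ with compact support. It is shift-invariant, and for some $c>0$ it satisfies $\rho(\gamma y,\gamma y')=\gamma^c\rho(y,y')$.
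\end{assumption}

We set $\beta=\gamma^{c/2}<1$, so that $\rho(b_x(y),b_x(y'))=\beta^2\rho(y,y')$.

\textbf{MMD as a Euclidean distance.} Let $D$ be the vector space of finitely supported signed measures on $\Y$ with total mass $0$. For $\mu,\nu\in D$, put
\begin{equation}\label{eq:ip}
\langle\mu,\nu\rangle=\sum_{y,y'}\kappa(y,y')\mu(y)\nu(y')=-\frac12\sum_{y,y'}\rho(y,y')\mu(y)\nu(y').
\end{equation}
The terms involving $y_0$ vanish because both masses are zero. Normalizing the positive and negative parts of a nonzero $\mu\in D$ writes it as a multiple of $p-q$ for distinct probability measures $p,q$, so $\langle\mu,\mu\rangle>0$. Thus \eqref{eq:ip} is an inner product, and $\mmd(p,q)=\|p-q\|$ for all finitely supported signed measures $p,q$ of mass $1$. For $u\in D^\X$ we write $\|u\|_\infty=\max_x\|u(x)\|$. Then $\|\eta-\eta'\|_\infty$ is the supremal MMD of \cite{WFGR24}.

\section{Signed Categorical Dynamic Programming}\label{s:dp}

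We first identify the target of the algorithm. Fix a finite nonempty support $\supp(x)\subset\Y$ for each state. Let $\sm(x)$ be the affine space of mass-$1$ signed measures on $\supp(x)$, and let $\sm=\prod_x\sm(x)$. For a finitely supported signed measure $p$ of mass $1$, define
\[
\Pi_xp=\operatorname*{arg\,min}_{q\in\sm(x)}\|q-p\|,\qquad F_x(p)=\Pi_x(b_x)_\sharp p,
\]
and let $\Pi$ apply $\Pi_x$ at each state $x$. The next lemma contains all the geometry that we need. Its content is known from \cite{WFGR24}, and we reprove it from \eqref{eq:ip}. All proofs appear in Appendix \ref{app:proofs}.

\begin{restatable}{lemma}{lembackup}\label{lem:backup}
Under Assumption \ref{ass:kernel}, each $F_x$ is well-defined, and
\begin{equation}\label{eq:lip}
\|F_x(p)-F_x(q)\|\leq\beta\|p-q\|.
\end{equation}
Moreover, $\Pi\dbo$ has a unique fixed point $\eta^\star\in\sm$, which satisfies
\begin{equation}\label{eq:fixed}
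\eta^\star(x)=\sum_{x'}P^\pi(x'\mid x)\,F_x(\eta^\star(x'))\qquad\text{for all }x\in\X.
\end{equation}
\end{restatable}

Note that \eqref{eq:lip} concerns the backup from a single transition. Contraction therefore holds for every sample, before any expectation is taken.

\section{Signed Categorical TD-Learning}\label{s:td}

We now turn to learning from sampled transitions $(X_t,X'_t)$ with step sizes $\alpha_t\geq0$. Write $\alpha_t(x)=\alpha_t\mathbf{1}\{X_t=x\}$. Stated one state at a time, the algorithm of \cite{WFGR24} is
\begin{equation}\label{eq:td}
\eta_{t+1}(x)=(1-\alpha_t(x))\,\eta_t(x)+\alpha_t(x)\,F_x(\eta_t(X'_t)).
\end{equation}

\begin{assumption}\label{ass:sampling}
There is a filtration $(\mathcal{G}_t)_{t\geq0}$ such that $X_t$ and $\alpha_t$ are $\mathcal{G}_t$-measurable, and $X'_t$ is $\mathcal{G}_{t+1}$-measurable with conditional law $P^\pi(\cdot\mid X_t)$ given $\mathcal{G}_t$. Almost surely, for every $x\in\X$,
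\[
\sum_t\alpha_t(x)=\infty,\qquad\sum_t\alpha_t(x)^2<\infty.
\]
\end{assumption}

Here $\mathcal{G}_t$ is the information available just before the transition out of $X_t$ is drawn. The states and step sizes may depend on the past in any way, and nothing is assumed about mixing or relative visit frequencies.

\begin{restatable}{theorem}{thmtd}\label{thm:td}
Under Assumptions \ref{ass:kernel} and \ref{ass:sampling}, for any $\eta_0\in\sm$, the iterates \eqref{eq:td} satisfy $\|\eta_t-\eta^\star\|_\infty\to0$ with probability $1$.
\end{restatable}

This is \cite[Theorem 6]{WFGR24} with its standing hypotheses written out. The statement there mentions only strong negative type; the other kernel conditions and the step size conditions enter through Lemma 5 and Proposition 2 of that paper. Appendix \ref{app:examples} shows that the conclusion can fail under strong negative type alone, and also if $\alpha_t$ is allowed to depend on $X'_t$.

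\textbf{Cancelling the noise.} If the algorithm were at $\eta^\star$, a transition from $x$ to $x'$ would move it in the direction
\[
\zeta_x(x')=F_x(\eta^\star(x'))-\eta^\star(x).
\]
These are finitely many deterministic vectors, and they have mean zero under $P^\pi(\cdot\mid x)$ by \eqref{eq:fixed}. We add all future displacements of this kind to the current error:
\begin{equation}\label{eq:z}
w_t(x)=\sum_{k\geq t}\alpha_k(x)\,\zeta_x(X'_k),\qquad z_t=\eta_t-\eta^\star+w_t.
\end{equation}
At each step, the noise that enters $\eta_t$ is exactly the term that leaves $w_t$.

\textbf{A monotone quantity.} The proof shows that
\begin{equation}\label{eq:V}
V_t=\max\left\{\|z_t\|_\infty,\ \frac{4\epsilon_t}{1-\beta}\right\},\qquad\text{where }\epsilon_t=\sup_{k\geq t}\|w_k\|_\infty,
\end{equation}
decreases to $0$ once the step sizes are at most $1$. That $V_t$ depends on the future is harmless, since we never take its expectation. Probability is needed only to see that the series in \eqref{eq:z} converges.

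\begin{restatable}{lemma}{lemseries}\label{lem:series}
Let $x\in\X$, and let $g$ map $\X$ into a finite-dimensional real vector space with $\sum_{x'}P^\pi(x'\mid x)g(x')=0$. Under Assumption \ref{ass:sampling}, the series $\sum_t\alpha_t(x)g(X'_t)$ converges almost surely.
\end{restatable}

\section{Categorical TD-Learning without Signed Measures}\label{s:simplex}

Let $\Pi^+_x$ be the MMD projection onto the probability measures on $\supp(x)$, and put $F^+_x(p)=\Pi^+_x(b_x)_\sharp p$. This projection need not be affine when $d\geq2$ \cite[Appendix D]{WFGR24}, which is why that paper turns to signed measures. In our proof, affinity serves only to identify the solution of \eqref{eq:fixed} with the fixed point of $\Pi\dbo$. If we instead take \eqref{eq:fixed} as the definition of the target, we obtain the following.

\begin{restatable}{corollary}{corsimplex}\label{cor:simplex}
Under Assumptions \ref{ass:kernel} and \ref{ass:sampling}, replace $F_x$ by $F^+_x$ in \eqref{eq:fixed} and \eqref{eq:td}. Then \eqref{eq:fixed} has a unique solution $\eta^+\in\sm$, each $\eta^+(x)$ is a probability measure, and $\|\eta_t-\eta^+\|_\infty\to0$ with probability $1$. If $\rho$ is continuous on the cube $\Y$, then
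\begin{equation}\label{eq:bias}
\max_x\mmd(\eta^+(x),\eta^\pi(x))\leq\frac{\sqrt h}{1-\gamma^{c/2}},\qquad h=\max_x\,\sup_{y\in\Y}\,\min_{y'\in\supp(x)}\rho(y,y').
\end{equation}
\end{restatable}

If $\Y$ is partitioned into cells that each contain a point of $\supp(x)$, then $\min_{y'\in\supp(x)}\rho(y,y')$ is at most the largest $\rho$-diameter of a cell. Hence $\eta^+$ obeys the same mesh bound that \cite[Theorem 5]{WFGR24} gives for $\eta^\star$. We do not claim that $\eta^+$ coincides with the fixed point of projected dynamic programming.

\section{Conclusion}

We have given a direct proof that signed categorical TD-learning converges almost surely. It rests on two facts: every sampled backup is a contraction, and the step-weighted noise at the fixed point forms a convergent series. Neither needs an affine projection, so the algorithm over probability measures is covered as well. Our result is asymptotic. Finite-time rates for the signed algorithm are given in \cite{KH26}, and it would be interesting to know whether they persist under the projection $\Pi^+_x$.

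\begin{thebibliography}{WFGR24}

\bibitem[BDR23]{BDR23}
Marc G. Bellemare, Will Dabney, and Mark Rowland.
\newblock \emph{Distributional Reinforcement Learning}. MIT Press, 2023.

\bibitem[BGG$^+$26]{BGG26}
Denis Belomestny, Alexander Gasnikov, Egor Gladin, Alexey Naumov, Artemy Rubtsov, Yuri Sapronov, Daniil Tiapkin, and Nikita Yudin.
\newblock Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

\bibitem[BRCM19]{BRCM19}
Marc G. Bellemare, Nicolas Le Roux, Pablo Samuel Castro, and Subhodeep Moitra.
\newblock Distributional reinforcement learning with linear function approximation. In \emph{AISTATS}, 2019.

\bibitem[BT96]{BT96}
Dimitri P. Bertsekas and John N. Tsitsiklis.
\newblock \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem[CMSS20]{CMSS20}
Zaiwei Chen, Siva Theja Maguluri, Sanjay Shakkottai, and Karthikeyan Shanmugam.
\newblock Finite-sample analysis of stochastic approximation using smooth convex envelopes. arXiv:2002.00874, 2020.

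\bibitem[JJS93]{JJS93}
Tommi Jaakkola, Michael I. Jordan, and Satinder P. Singh.
\newblock Convergence of stochastic iterative dynamic programming algorithms. In \emph{Advances in Neural Information Processing Systems}, 1993.

\bibitem[KH26]{KH26}
Ege C. Kaya and Abolfazl Hashemi.
\newblock A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866, 2026.

\bibitem[KY03]{KY03}
Harold J. Kushner and G. George Yin.
\newblock \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem[LXZ26]{LXZ26}
Xinyu Liu, Zixuan Xie, and Shangtong Zhang.
\newblock Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson--Moreau drift. arXiv:2605.07104, 2026.

\bibitem[NGV21]{NGV21}
Thanh Nguyen-Tang, Sunil Gupta, and Svetha Venkatesh.
\newblock Distributional reinforcement learning via moment matching. In \emph{AAAI}, 2021.

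\bibitem[RA21]{RA21}
Matthew T. Regehr and Alex Ayoub.
\newblock An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

\bibitem[RBD$^+$18]{RBD18}
Mark Rowland, Marc G. Bellemare, Will Dabney, R\'emi Munos, and Yee Whye Teh.
\newblock An analysis of categorical distributional reinforcement learning. In \emph{AISTATS}, 2018.

\bibitem[SL99]{SL99}
Csaba Szepesv\'ari and Michael L. Littman.
\newblock A unified analysis of value-function-based reinforcement-learning algorithms. \emph{Neural Computation}, 11(8), 1999.

\bibitem[SSGF13]{SSGF13}
Dino Sejdinovic, Bharath Sriperumbudur, Arthur Gretton, and Kenji Fukumizu.
\newblock Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{The Annals of Statistics}, 41(5), 2013.

\bibitem[Tsi94]{Tsi94}
John N. Tsitsiklis.
\newblock Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16:185--202, 1994.

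\bibitem[Wai19]{Wai19}
Martin J. Wainwright.
\newblock Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

\bibitem[WD92]{WD92}
Christopher J. C. H. Watkins and Peter Dayan.
\newblock Q-learning. \emph{Machine Learning}, 8:279--292, 1992.

\bibitem[WFGR24]{WFGR24}
Harley Wiltzer, Jesse Farebrother, Arthur Gretton, and Mark Rowland.
\newblock Foundations of multivariate distributional reinforcement learning. arXiv:2409.00328, September 2024.

\bibitem[Wil91]{Wil91}
David Williams.
\newblock \emph{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}

\clearpage
\appendix

\section{Extended Discussion of Related Work}\label{app:related}

This section records where our ingredients come from and which steps of earlier proofs are avoided.

\textbf{Categorical algorithms.} Scalar categorical TD-learning was analyzed in \cite{RBD18}, which identified the categorical projection as an orthogonal projection. Signed representations appear in \cite{BRCM19}, and the scaling of MMD under scalar Bellman backups in \cite{NGV21}. The identity \eqref{eq:ip} is the correspondence between kernels and semimetrics of \cite{SSGF13}. The multivariate algorithm, its fixed point and Theorem \ref{thm:td} are due to \cite{WFGR24}, and our proof of \eqref{eq:bias} adapts their approximation argument. We do without their coordinate isometry, conjugated operator, imported convergence theorem and noise growth estimate (Lemmas 8--11 there).

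\textbf{Noise at the fixed point.} The closest arguments to ours are those of \cite{SL99} and \cite{Wai19}, which both exploit contraction of the sampled update and evaluate the noise at the fixed point. The bounds of \cite{KH26} are also expressed through this noise. In our notation, \cite{SL99,Wai19} compare the error with the forward average
\[
W_{t+1}(x)=(1-\alpha_t(x))W_t(x)+\alpha_t(x)\zeta_x(X'_t).
\]
That route needs two convergence arguments: a Robbins--Monro theorem to show $W_t\to0$, and a perturbation argument to pass from $W_t$ to the iterates. In \cite{SL99} the second uses a rescaling lemma. In \cite{Wai19}, which treats synchronous updates, it uses monotonicity with respect to a cone. We replace $W_t$ by the tail $w_t$, which tends to zero simply because it is the tail of a convergent series. Only one recursion is then left to analyze.

\textbf{Other convergence proofs.} The general theorems of \cite{JJS93,Tsi94,BT96} allow noise that grows with the iterate, and control it by rescaling. They apply when only the mean update contracts, which our argument does not cover and Theorem \ref{thm:td} does not need. The elementary proof for Q-learning in \cite{RA21} builds the action-replay process of \cite{WD92}, quotes a Robbins--Monro theorem, and iterates over epochs. The proof in \cite{BGG26} starts, as we do, from a convergent martingale, but uses it to control forward averages in a lemma about bounded processes. Smoothed Lyapunov functions \cite{CMSS20,LXZ26} are aimed at convergence rates.

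\textbf{What is added here.} Adding a noise tail to the iterate is the perturbed state method of stochastic approximation \cite{KY03}. The truncation in Lemma \ref{lem:series} and the product estimate in \eqref{eq:product} are standard. Our contribution is to combine these with the fixed-point noise so that the single quantity \eqref{eq:V} is monotone. No auxiliary recursion, preliminary boundedness proof or sequence of epochs is then required. We are not aware of an earlier proof of this form, or of an earlier statement of Corollary \ref{cor:simplex} for $d\geq2$.

\section{Proofs}\label{app:proofs}

\subsection{Signed Categorical Dynamic Programming: Section \ref{s:dp}}

\lembackup*
\begin{proof}
Let $D_x\subset D$ be the finite-dimensional subspace of measures supported on $\supp(x)$, and let $Q_x$ be the orthogonal projection of $D$ onto it. For any $p_0\in\sm(x)$ we have $\sm(x)=p_0+D_x$, so $\Pi_xp=p_0+Q_x(p-p_0)$. Thus $\Pi_x$ is well-defined, affine and nonexpansive. For $\mu\in D$,
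\begin{equation}\label{eq:scale}
\|(b_x)_\sharp\mu\|^2=-\frac12\sum_{y,y'}\rho(b_x(y),b_x(y'))\mu(y)\mu(y')=\beta^2\|\mu\|^2,
\end{equation}
and \eqref{eq:lip} follows. Since $\Pi_x$ is affine,
\[
(\Pi\dbo\eta)(x)=\sum_{x'}P^\pi(x'\mid x)F_x(\eta(x')).
\]
By \eqref{eq:lip} and the triangle inequality, the right side defines a $\beta$-contraction for $\|\cdot\|_\infty$ on $\sm$. This affine space is finite-dimensional and hence complete, so Banach's theorem gives a unique fixed point, which satisfies \eqref{eq:fixed}.
\end{proof}

\subsection{Signed Categorical TD-Learning: Section \ref{s:td}}

We begin with the only probabilistic step.

\lemseries*
\begin{proof}
Working in coordinates, we may assume that $g$ is real-valued. For $n\in\mathbb{N}$, let
\[
a^n_t=\alpha_t(x)\,\mathbf{1}\Big\{\sum_{k\leq t}\alpha_k(x)^2\leq n\Big\}.
\]
Then $a^n_t$ is $\mathcal{G}_t$-measurable, it vanishes unless $X_t=x$, and $\sum_t(a^n_t)^2\leq n$. The partial sums of $\sum_ta^n_tg(X'_t)$ therefore form a martingale with second moments at most $n\max g^2$, so they converge almost surely. On almost every path there is an $n$ such that $a^n_t=\alpha_t(x)$ for all $t$.
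\end{proof}

The rest of the argument takes place on a single sample path.

\thmtd*
\begin{proof}
By \eqref{eq:fixed}, Lemma \ref{lem:series} applies to each map $\zeta_x:\X\to D_x$. Fix a sample path on which these finitely many series converge and the step size conditions hold. Then $w_t,z_t,\epsilon_t,V_t$ in \eqref{eq:z} and \eqref{eq:V} are well-defined, and $\epsilon_t\downarrow0$. Since $\sum_t\alpha_t^2=\sum_x\sum_t\alpha_t(x)^2<\infty$, there is a $t_0$ with $\alpha_t\leq1$ for all $t\geq t_0$.

Subtract $\eta^\star(x)$ from \eqref{eq:td} and add the identity $w_{t+1}(x)=w_t(x)-\alpha_t(x)\zeta_x(X'_t)$. This gives
\[
z_{t+1}(x)=(1-\alpha_t(x))\,z_t(x)+\alpha_t(x)\Big[F_x(\eta_t(X'_t))-F_x(\eta^\star(X'_t))+w_t(x)\Big].
\]
By \eqref{eq:lip} and \eqref{eq:V}, the bracket has norm at most
\[
\beta\|z_t-w_t\|_\infty+\epsilon_t\ \leq\ \beta\|z_t\|_\infty+2\epsilon_t\ \leq\ \lambda V_t,\qquad\text{where }\lambda=\frac{1+\beta}{2}<1.
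\]
Hence, for all $x\in\X$ and $t\geq t_0$,
\begin{equation}\label{eq:key}
\|z_{t+1}(x)\|\leq(1-\alpha_t(x))\,\|z_t(x)\|+\alpha_t(x)\,\lambda V_t.
\end{equation}
The right side is at most $V_t$, and $\epsilon_{t+1}\leq\epsilon_t$, so $V_{t+1}\leq V_t$. Let $V_\infty<\infty$ be the limit of $V_t$.

Now fix $s\geq t_0$. For $t\geq s$ we may replace $V_t$ by $V_s$ in \eqref{eq:key}. Subtracting $\lambda V_s$ from both sides and iterating yields
\begin{equation}\label{eq:product}
\|z_t(x)\|-\lambda V_s\leq V_s\prod_{k=s}^{t-1}(1-\alpha_k(x)).
\end{equation}
The product tends to $0$ as $t\to\infty$, because $\sum_k\alpha_k(x)=\infty$. Since $\X$ is finite and $\epsilon_t\to0$, it follows that $V_\infty\leq\lambda V_s$. Letting $s\to\infty$ gives $V_\infty\leq\lambda V_\infty$, so $V_\infty=0$. Finally, $\|\eta_t-\eta^\star\|_\infty\leq V_t+\epsilon_t\to0$.
\end{proof}

\subsection{TD-Learning without Signed Measures: Section \ref{s:simplex}}

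\corsimplex*
\begin{proof}
By Pythagoras' theorem, $\Pi^+_x$ is $\Pi_x$ followed by the nearest-point map from the Euclidean space $\sm(x)$ onto its probability simplex. The nearest-point map onto a nonempty closed convex set is well-defined and nonexpansive, so $F^+_x$ satisfies \eqref{eq:lip}. The right side of \eqref{eq:fixed}, with $F_x^+$ in place of $F_x$, is therefore a $\beta$-contraction of $\sm$ whose values are families of probability measures. Let $\eta^+$ be its unique fixed point. The proof of Theorem \ref{thm:td} used only \eqref{eq:lip}, \eqref{eq:fixed} and the fact that $F_x$ takes values in $\sm(x)$. It therefore shows that $\eta_t\to\eta^+$ almost surely.

For the error bound, $\rho$ is bounded on $\Y$, so \eqref{eq:ip} and \eqref{eq:scale} extend, with integrals in place of sums, to all finite signed Borel measures of mass $0$. Let $p$ be a finitely supported probability measure, and move each of its atoms to a $\rho$-nearest point of $\supp(x)$. Since $\|\delta_y-\delta_{y'}\|^2=\rho(y,y')$, the triangle inequality shows that the resulting measure is within $\sqrt h$ of $p$. Hence $\|\Pi^+_xp-p\|\leq\sqrt h$. With $p_{x,x'}=(b_x)_\sharp\eta^+(x')$, the fixed point equations for $\eta^+$ and $\eta^\pi$ give
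\[
\eta^+(x)-\eta^\pi(x)=\sum_{x'}P^\pi(x'\mid x)\Big[\big(\Pi^+_xp_{x,x'}-p_{x,x'}\big)+(b_x)_\sharp\big(\eta^+(x')-\eta^\pi(x')\big)\Big].
\]
Thus $\|\eta^+-\eta^\pi\|_\infty\leq\sqrt h+\beta\|\eta^+-\eta^\pi\|_\infty$, which rearranges to \eqref{eq:bias}.
\end{proof}

\section{Necessity of the Standing Hypotheses}\label{app:examples}

In Section \ref{s:td} we made explicit some hypotheses that the statement of \cite[Theorem 6]{WFGR24} leaves to context. Two examples with $d=1$ and $\gamma=\frac12$ show that they cannot simply be omitted. Neither is used in the proofs above.

\textbf{Strong negative type alone is not enough.} Take one state with reward $0$, $\Y=[0,1]$, support $\{0,1\}$, and
\[
\rho(y,y')=|y-y'|+(f(y)-f(y'))^2,\qquad f(y)=13y-12y^2.
\]
The first term has strong negative type. The second contributes $-2(\int f\,\mathrm{d}\mu)^2\leq0$ to $\iint\rho\,\mathrm{d}\mu\,\mathrm{d}\mu$ when $\mu$ has mass $0$, so $\rho$ has strong negative type too. From \eqref{eq:ip}, $\|\delta_1-\delta_0\|^2=2$ and $\langle\delta_{1/2}-\delta_0,\delta_1-\delta_0\rangle=4$. The projected backup therefore sends $\delta_0+u(\delta_1-\delta_0)$ to $\delta_0+2u(\delta_1-\delta_0)$. Starting from $\delta_1$, the iterates satisfy $u_{t+1}=(1+\alpha_t)u_t$, and so they diverge.

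\textbf{The step size must not depend on the sampled successor.} Take $\X=\{0,1\}$ with uniform transitions, $r(x)=x$, support $\{0,2\}$ at both states, and $\rho(y,y')=|y-y'|$. Here $\Pi_x\delta_y=(1-\frac y2)\delta_0+\frac y2\delta_2$ for $y\in[0,2]$. The projection thus preserves means, and $\eta^\star(0)$ has mean $\frac12$, the value of state $0$. Let $X_t$ alternate between the two states, and let $\alpha_t=\mathbf{1}\{X'_t=0\}/(t+1)$. Both summability conditions of Assumption \ref{ass:sampling} hold almost surely. However, if $\eta_0(0)=\delta_0$, then $\eta_t(0)=\delta_0\neq\eta^\star(0)$ for every $t$.

\end{document}
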